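# Kernel Inverting Matrices, Exact Generalized Jacobians, and a Blockwise Inverse Mapping Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the graph of $S:\mathbb R^n\rightrightarrows\mathbb R^n$ is a kernel inverting Lipschitzian manifold. Its kernel inverting matrices correspond to the matrices $B$ for which $(S+B)^{-1}$ has a Lipschitzian localization. We ask whether this set of matrices can always be described by the nonvanishing of determinants. The answer is yes for $n\le2$. For every $n\ge3$ it is no, already for a piecewise linear mapping with five pieces. Thus Lipschitzian mappings admit a generalized Jacobian that respects the addition of linear mappings, and whose nonsingularity characterizes Lipschitzian invertibility, precisely in dimensions one and two. In every dimension, we show that for a product of such multifunctions the set is determined by the strict derivatives of the factors, even though the product rule for strict derivatives can fail. We apply this to variational conditions with Lipschitzian base mappings and to Karush-Kuhn-Tucker pairs for composite problems with $\mathcal C^{1,1}$ data.

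*Key words.* Kernel inverting matrix, strict derivative, generalized Jacobian, strong regularity, rank-one convex hull, product rule.

## 1. Introduction

The classical inverse mapping theorem decides invertibility with a determinant. For a multifunction $S:\mathbb R^n\rightrightarrows\mathbb R^n$, the corresponding problem is whether $S^{-1}$ has a *Lipschitzian localization*, that is, whether its graph agrees near a given point with the graph of a Lipschitzian single-valued mapping. We call a Lipschitzian mapping $F$ *invertible at* $\bar x$ if $F^{-1}$ has such a localization near $(F(\bar x),\bar x)$.

The general solution of this problem uses cones rather than determinants. For $\bar m\in M\subseteq\mathbb R^N$, let $T_*M(\bar m)$ be the set of limits of sequences
$$\tau^\nu(\tilde m^\nu-m^\nu),\qquad \tau^\nu\to\infty,\quad m^\nu,\tilde m^\nu\in M,\quad m^\nu,\tilde m^\nu\to\bar m .$$
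This set is closed under multiplication by every real number. The *strict derivative* $D_*S(\bar x|\bar y)$ is the multifunction whose graph is $T_*(\operatorname{gph}S)(\bar x,\bar y)$. Kummer (1991, Theorem 1.1) proved that a Lipschitzian $F:\mathbb R^n\to\mathbb R^n$ is invertible at $\bar x$ if and only if $0\in D_*F(\bar x)(w)$ forces $w=0$.

Levy (2001) carried this criterion over to multifunctions whose graphs are *kernel inverting Lipschitzian manifolds*. Such a graph agrees near $(\bar x,\bar y)$ with $A\operatorname{gph}F$, where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitzian and
$$A=\begin{bmatrix}0&A_2\\A_3&A_4\end{bmatrix},\qquad A_2,\ A_3\ \text{invertible}.$$
He showed that the class contains the Lipschitzian mappings, the max hypomonotone multifunctions, and the subdifferentials of subdifferentially continuous prox-regular functions.

Levy's definition asks for one matrix $A$. We study all of them together. As we check in §2, the resulting matrices $-A_4A_2^{-1}$ make up the set
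$$\mathcal R(S):=\{B\in\mathbb R^{n\times n}:(S+B)^{-1}\text{ has a Lipschitzian localization near }(\bar y+B\bar x,\bar x)\}.$$
This set governs sensitivity analysis. For max hypomonotone $S$ and smooth $G$, the solution multifunction of $z\in G(x,p)+S(x)$ has a Lipschitzian localization exactly when $\nabla_xG(\bar x,\bar p)\in\mathcal R(S)$ (Levy 2001, Theorem 4.1).

For smooth $S$, the set $\mathcal R(S)$ is given by $\det(\nabla S(\bar x)+B)\ne0$. Is there always a description of this kind? Put
$$\pi_B(x,y):=Bx+y.$$
We call $\mathcal R(S)$ *determinantal* if there is a family $\mathcal L$ of $n$-dimensional subspaces of $\mathbb R^{2n}$ such that
$$B\in\mathcal R(S)\iff \pi_B\text{ is injective on every }L\in\mathcal L. \tag{1}$$
When $L$ is the graph of a matrix $X$, the condition on $L$ reads $\det(X+B)\neq0$. The family $\mathcal L$ may be infinite, and it need not arise from any differentiation procedure.

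**Theorem 1.1.**

(a) *If $n\le2$ and $\operatorname{gph}S$ is a kernel inverting Lipschitzian manifold near $(\bar x,\bar y)$, then $\mathcal R(S)$ is determinantal.*

(b) *For each $n\ge3$ there is a continuous piecewise linear $F:\mathbb R^n\to\mathbb R^n$ with five pieces for which $\mathcal R(F)$, taken at the origin, is not determinantal.*

For single-valued mappings this settles whether a better choice of matrices could make Clarke's inverse function theorem necessary as well as sufficient. An *exact generalized Jacobian* is a rule that assigns a set of matrices $JF(\bar x)$ to each Lipschitzian $F:\mathbb R^n\to\mathbb R^n$ and each $\bar x$, in such a way that

(i) $J(F+B)(\bar x)=JF(\bar x)+B$ for every matrix $B$;

(ii) $F$ is invertible at $\bar x$ if and only if every matrix in $JF(\bar x)$ is nonsingular.

**Corollary 1.1.** *An exact generalized Jacobian exists if and only if $n\le2$. For $n\ge3$, none exists even on the class of piecewise linear mappings.*

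Formula (2) below gives such a Jacobian in the plane. Its justification rests on a theorem of Kirchheim and Székelyhidi (2008) from the vectorial calculus of variations.

The known matrix conditions fall short in one direction or need special structure. Clarke's (1976) condition is sufficient but not necessary (Kummer 1991). The limiting tangent subspaces of Gfrerer and Outrata (2022) give a necessary condition. Determinant signs give an exact test for normal cone mappings of polyhedral convex sets (Robinson 1992). For $\mathcal C^2$-cone reducible convex sets, Ma and Sun (2026) reduce the problem to Aubin continuity, and they show that this reduction fails for general convex sets. Other exact tests include a topological invariant, such as the index in Gowda (2004) or the Euler characteristic in Ouyang and Milzarek (2026). To our knowledge, it has not been asked whether the topological information could itself be encoded in additional matrices.

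Our second theorem shows that one feature of determinants survives in every dimension. If $X$ is block diagonal, then $\det(X+B)$ is unchanged when $B$ is conjugated by a matrix that is scalar on each block.

**Theorem 1.2.** *Let $S(x)=S_1(x_1)\times\dots\times S_k(x_k)$, where the graph of each $S_i:\mathbb R^{n_i}\rightrightarrows\mathbb R^{n_i}$ is a kernel inverting Lipschitzian manifold near $(\bar x_i,\bar y_i)$. For any matrix $B$, the following are equivalent:*

(a) $B\in\mathcal R(S)$.

(b) *The system $-(Bw)_i\in D_*S_i(\bar x_i|\bar y_i)(w_i)$, $i=1,\dots,k$, has only the solution $w=0$.*

(c) *$DBD^{-1}\in\mathcal R(S)$ for every $D=\operatorname{diag}(d_1I,\dots,d_kI)$ with all $d_i\ne0$.*

*The implication* (a) $\Rightarrow$ (b) *holds for arbitrary multifunctions $S_i$.*

The substance is the necessity of (b). The strict derivative of $S$ can be strictly smaller than the product of the strict derivatives of its factors, because the factors may attain their difference quotients at different scales. The established remedy is to assume that the factors are "simple" in Kummer's sense, which restores the product rule (see Klatte and Kummer 2002, Chapter 6). Theorem 1.2 shows that the inverse mapping theorem needs no such assumption.

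After preliminaries in §2, we prove the two parts of Theorem 1.1 in §3 and §4. We prove Theorem 1.2 in §5 and give applications in §6.

## 2. Kernel inverting matrices and charts

Let $\bar m\in M\subseteq\mathbb R^N$, and let $\pi:\mathbb R^N\to\mathbb R^n$ be Lipschitzian near $\bar m$. We call $\pi$ a *chart for $M$ at $\bar m$* if there is an open neighborhood $U$ of $\bar m$ such that $\pi$ maps $M\cap U$ bijectively onto an open set, with Lipschitzian inverse $\sigma$.

A solution $x$ of $z\in S(x)+Bx$ corresponds to the point $(x,z-Bx)$ of $\operatorname{gph}S$. Hence $B\in\mathcal R(S)$ if and only if $\pi_B$ is a chart for $\operatorname{gph}S$ at $(\bar x,\bar y)$.

If $\operatorname{gph}S$ agrees locally with $A\operatorname{gph}F$ for a kernel inverting $A$, then $B=-A_4A_2^{-1}$ satisfies $\pi_B(A(u,F(u)))=A_3u$, so $B\in\mathcal R(S)$. Conversely, each $B\in\mathcal R(S)$ arises in this way from $A_2=A_3=I$ and $A_4=-B$, with $F$ a localization of $(S+B)^{-1}$.

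The first lemma is the usual perturbation principle for strong regularity (cf. Robinson 1980).

**Lemma 2.1.** *Let $\pi$ be a chart for $M$ at $\bar m$ whose inverse has Lipschitz constant $\kappa$. If $\pi'-\pi$ has Lipschitz constant less than $1/\kappa$ near $\bar m$, then $\pi'$ is also a chart there.*

*Proof.* The mapping $\pi'\circ\sigma=\mathrm{id}+(\pi'-\pi)\circ\sigma$ is invertible at $\pi(\bar m)$ by the contraction principle. ∎

We call $M$ an *$n$-dimensional Lipschitzian graph near $\bar m$* if it agrees near $\bar m$ with $A\operatorname{gph}F$ for some invertible $A$ and some Lipschitzian $F:\mathbb R^n\to\mathbb R^{N-n}$. In that case we write $\Gamma(u):=A(u,F(u))$ and define $\bar u$ by $\Gamma(\bar u)=\bar m$.

**Lemma 2.2** (cf. Kummer 1991, Levy 2001). *For such a set $M$ and a linear $\pi:\mathbb R^N\to\mathbb R^n$, the following are equivalent:*

(a) *$\pi$ is a chart for $M$ at $\bar m$.*

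(b) *$\pi\circ\Gamma$ is invertible at $\bar u$.*

(c) $\ker\pi\cap T_*M(\bar m)=\{0\}$.

*Proof.* The first two conditions are equivalent because $\Gamma$ is a bi-Lipschitz local parameterization of $M$. Next, $T_*M(\bar m)=A\operatorname{gph}D_*F(\bar u)$. Since the difference quotients of $F$ are bounded, $0\in D_*(\pi\circ\Gamma)(\bar u)(w)$ holds exactly when $\pi A(w,z)=0$ for some $z\in D_*F(\bar u)(w)$. Here $w=0$ forces $z=0$. Kummer's theorem now gives the equivalence of (b) and (c). ∎

## 3. An exact generalized Jacobian in the plane

A function on $\mathbb R^{2\times2}$ is *rank-one convex* if it is convex along every line whose direction has rank one. The *rank-one convex hull* of a compact set $E$ is the compact set
$$E^{rc}:=\{X:\varphi(X)\le\max\nolimits_E\varphi\ \text{ for all rank-one convex }\varphi:\mathbb R^{2\times2}\to\mathbb R\}.$$
We use two known results.

**Lemma 3.1** (Kirchheim and Székelyhidi 2008). *Let $F$ be a Lipschitzian mapping from an open disc in $\mathbb R^2$ to $\mathbb R^2$. Let $E$ be the essential range of $\nabla F$, that is, the smallest closed set containing $\nabla F(u)$ for almost every $u$. Then $E^{rc}$ is connected.*

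Identify $\mathbb R^2$ with $\mathbb C$. We say that $H:\mathbb R^2\to\mathbb R^2$ is *branched at* $\bar u$ if $H(u)-H(\bar u)=h(u)^d$ near $\bar u$, where $d\ge2$ is an integer and $h$ is a homeomorphism from a neighborhood of $\bar u$ onto a neighborhood of $0$. An example is the angle-doubling mapping $(r,\theta)\mapsto(r,2\theta)$ discussed by Levy (2001).

**Lemma 3.2.** *Let $H:\mathbb R^2\to\mathbb R^2$ be Lipschitzian, and let $c>0$. Suppose that near $\bar u$ either $\det\nabla H\ge c$ almost everywhere or $\det\nabla H\le-c$ almost everywhere. Then $H$ is invertible or branched at $\bar u$.*

*Proof.* After complex conjugation if necessary, the determinant is positive, so $H$ is quasiregular and nonconstant near $\bar u$. By the Stoïlow factorization, $H$ is a holomorphic function composed with a quasiconformal homeomorphism. (See Astala, Iwaniec and Martin 2009 for this and for the basic properties of quasiconformal mappings.) Thus $H$ is either branched at $\bar u$ or quasiconformal near $\bar u$.

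In the second case $H^{-1}$ is quasiconformal, and so belongs to $W^{1,2}_{\rm loc}$. Its derivative is almost everywhere $(\nabla H)^{-1}\circ H^{-1}$, which is bounded. Hence $H^{-1}$ is locally Lipschitzian. ∎

For a Lipschitzian $F:\mathbb R^2\to\mathbb R^2$, let $E_r$ be the essential range of $\nabla F$ on the disc of radius $r$ about $\bar u$, and put
$$K_F(\bar u):=\bigcap_{r>0}E_r^{rc}.$$

**Theorem 3.1.** *Let $M\subseteq\mathbb R^4$ be a two-dimensional Lipschitzian graph near $\bar m$, with $A$, $F$, $\Gamma$ and $\bar u$ as in §2. Let $\mathcal L$ consist of*

(i) *the planes $A\operatorname{gph}X$ with $X\in K_F(\bar u)$, and*

(ii) *the planes $\ker\pi_C$ for which $\pi_C\circ\Gamma$ is branched at $\bar u$.*

*Then $\pi_B$ is a chart for $M$ at $\bar m$ if and only if it is injective on every plane in $\mathcal L$.*

*Proof.* Write $\pi_BA=[P\ \ Q]$, so that $H:=\pi_B\circ\Gamma$ is given by $H(u)=Pu+QF(u)$. The function
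$$\varphi(X):=\det(P+QX)$$
is affine along rank-one lines. It is nonzero exactly when $\pi_B$ is injective on $A\operatorname{gph}X$.

Suppose that $\pi_B$ is a chart. Then $H$ is a bi-Lipschitz homeomorphism on some disc of radius $r$ about $\bar u$. At its points of differentiability, $|\det\nabla H|$ is bounded below by a constant $c>0$. The sign of $\det\nabla H$ is the local degree of $H$, which is constant on the disc. Therefore $\varphi\ge c$ on $E_r$ or $\varphi\le-c$ on $E_r$. Both $\varphi$ and $-\varphi$ are rank-one convex, so the same inequality holds on $E_r^{rc}$. This proves injectivity on the planes (i).

Suppose that $\pi_B$ failed to be injective on a plane $\ker\pi_C=\operatorname{gph}(-C)$ of type (ii). Then $B-C$ would be singular, so $a^TB=a^TC$ for some $a\ne0$. Consequently
$$\langle a,\pi_B\Gamma(u)\rangle=\langle a,\pi_C\Gamma(u)\rangle\quad\text{for all }u .$$
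Consider the level set of this function through $\bar u$. According to the left side, it is the preimage of a line under a local homeomorphism, so near $\bar u$ it is an arc. According to the right side, it is locally homeomorphic to $d\ge2$ distinct lines crossing at $\bar u$. This is a contradiction.

Conversely, suppose that $\pi_B$ is injective on every plane in $\mathcal L$. Then $\varphi$ has no zero on $K_F(\bar u)$. The compact sets $E_r^{rc}$ are nested, so $\varphi$ has no zero on $E_r^{rc}$ for some $r>0$. By Lemma 3.1, $\varphi$ has constant sign on this set, and by compactness it is bounded away from zero there. Lemma 3.2 shows that $H$ is invertible or branched at $\bar u$. If it were branched, then $\ker\pi_B$ would belong to $\mathcal L$, although $\pi_B$ vanishes on it. So $H$ is invertible, and $\pi_B$ is a chart by Lemma 2.2. ∎

*Proof of Theorem* 1.1(a). For $n=2$, apply Theorem 3.1 to $\operatorname{gph}S$. For $n=1$, the function $Pu+QF(u)$ is invertible at $\bar u$ exactly when its derivative has constant sign and is bounded away from zero almost everywhere near $\bar u$. This says that $P+QX\ne0$ for all $X$ in the Clarke interval $\partial F(\bar u)$. So the lines $A\operatorname{gph}X$ with $X\in\partial F(\bar u)$ satisfy (1). ∎

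Taking $A=I$ in Theorem 3.1 shows that
$$JF(\bar x):=K_F(\bar x)\ \cup\ \{X: F-X\text{ is branched at }\bar x\} \tag{2}$$
is an exact generalized Jacobian in the plane, since both sets in (2) are translated by $B$ when $B$ is added to $F$. The second set cannot be dropped. For the angle-doubling mapping, every matrix in $K_F(0)$ has determinant $2$.

## 4. A counterexample in higher dimensions

Let $r_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$, with indices taken modulo $5$. Let $\lambda:\mathbb R^2\to\mathbb R^5$ be the mapping that is linear on each sector between $r_j$ and $r_{j+1}$ and sends $r_j$ to the $j$th coordinate vector. For a $2\times5$ matrix $V$ with columns $v_j$, the piecewise linear mapping $V\lambda$ sends $r_j$ to $v_j$.

Let $\mathcal V$ be the set of $V$ whose columns are nonzero and for which the counterclockwise angles from $v_j$ to $v_{j+1}$ lie in $(0,\pi)$ and add up to $2\pi$. For $V\in\mathcal V$, the mapping $V\lambda$ is a bi-Lipschitz homeomorphism of the plane. The set $\mathcal V$ is connected, since it is parameterized by one direction, five positive lengths, and a convex set of angles.

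Let $V^0$ have the columns $r_{2j}$, the vertices of a pentagram. Its consecutive angles equal $4\pi/5$, so $V^0\lambda$ covers the punctured plane twice. This is the familiar way in which a piecewise linear mapping with positive determinants fails to be injective (cf. Kuhn and Löwen 1987). For $n\ge3$ and $x'=(x_1,x_2)$, define
$$F(x):=\Big(V^0\lambda(x'),\ \ x_3+\sum_{j=1}^5\lambda_j(x'),\ \ x_4,\dots,x_n\Big). \tag{3}$$

The purpose of the third component is to make all five coordinates of $\lambda(x')$ linear functions on $\operatorname{gph}F$. Indeed, the $5\times5$ matrix $T$ with columns $(r_j,r_{2j},1)$ has nonzero orthogonal rows, so it is invertible. The linear mapping
$$s(x,y):=T^{-1}(x_1,x_2,y_1,y_2,y_3-x_3)$$
satisfies $s(x,F(x))=\lambda(x')$ and $V^0s(x,y)=(y_1,y_2)$.

*Proof of Theorem* 1.1(b). Suppose that a family $\mathcal L$ satisfies (1) for the mapping (3) at the origin. Since $F$ is not injective on any neighborhood of the origin, $0\notin\mathcal R(F)$. So some $L\in\mathcal L$ contains a vector $(w,0)$ with $w\ne0$.

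*Step 1. Every linear chart for $\operatorname{gph}F$ at the origin is injective on $L$.* Suppose that a chart $[P\ \ Q]$ annihilates a nonzero $(a,b)\in L$. By Lemma 2.1, the linear charts form an open set. If $a=0$, replace $(a,b)$ by $(\epsilon w,b)\in L$ and perturb the chart slightly so that it annihilates the new vector. We may thus assume $a\ne0$.

Choose an invertible $Q'$ close to $Q$, and put
$$P':=P-(Q'-Q)\,b\,a^T/\|a\|^2 .$$
Then $[P'\ \ Q']$ is a chart that annihilates $(a,b)$. It equals $Q'\pi_B$ with $B=(Q')^{-1}P'$. So $B\in\mathcal R(F)$ while $\pi_B$ is not injective on $L$, contrary to (1).

*Step 2. A family of charts.* For any $2\times5$ matrix $V$, define the linear mapping
$$\rho_V(x,y):=(Vs(x,y),\,y_3,\dots,y_n).$$
On $\operatorname{gph}F$ it takes the value $(V\lambda(x'),\,x_3+\sum_j\lambda_j(x'),\,x_4,\dots,x_n)$. This triangular form shows that $\rho_V$ is a chart whenever $V\in\mathcal V$.

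Fix a basis of $L$, and let $\delta(V)$ be the determinant of $\rho_V|_L$. By Step 1, $\delta$ has no zero on the connected set $\mathcal V$. After a change of basis we may assume that $\delta>0$ on $\mathcal V$. On the other hand, $\rho_{V^0}(x,y)=y$ annihilates $(w,0)$, so
$$\delta(V^0)=0. \tag{4}$$

*Step 3. The form of $\delta$.* The function $\delta$ is bilinear and alternating in the two rows of $V$. It is therefore a linear combination of the ten $2\times2$ minors of $V$:
$$\delta(V)=\sum_{j=1}^5\alpha_j\det(v_j,v_{j+1})+\sum_{j=1}^5\beta_j\det(v_j,v_{j+2}).$$
Multiplying columns by positive numbers preserves $\mathcal V$. Keeping two columns fixed and shrinking the other three to zero, we obtain
$$\alpha_j\det(v_j,v_{j+1})\ge0\quad\text{and}\quad\beta_j\det(v_j,v_{j+2})\ge0\qquad\text{for all }V\in\mathcal V .$$
The first inequality gives $\alpha_j\ge0$. Within $\mathcal V$, the sum of two consecutive angles can be either smaller or larger than $\pi$. So $\det(v_j,v_{j+2})$ takes both signs, and the second inequality gives $\beta_j=0$. Since $\delta$ is not identically zero, some $\alpha_j$ is positive. Hence
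$$\delta(V^0)=\sin\frac{4\pi}5\,\sum_{j=1}^5\alpha_j>0,$$
which contradicts (4). ∎

*Proof of Corollary* 1.1. Use the Clarke interval for $n=1$ and (2) for $n=2$. If $J$ were exact on piecewise linear mappings for some $n\ge3$, then the graphs of the matrices in $JF(0)$ would satisfy (1) for the mapping (3). ∎

**Remark.** Requiring determinants of a common sign does not help. Suppose that $\mathcal R(F)$ consisted of those $B$ for which the numbers $\det(X+B)$, $X\in\mathcal J$, are all positive or all negative. Step 1 applies to each $L=\operatorname{gph}X$. Let $\delta_X$ be the corresponding determinant, taken in the basis $(e_i,Xe_i)$. For $V\in\mathcal V$, the chart $\rho_V$ is a limit of charts $Q\pi_B$, so $\delta_X(V)\delta_{X'}(V)>0$ for all $X,X'\in\mathcal J$. Step 3 extends this inequality to $V^0$, which would give $0\in\mathcal R(F)$.

Monotonicity does not help either. For large $c$ the mapping $F+cI$ is maximal monotone, and $\mathcal R(F+cI)=\mathcal R(F)-cI$ is again not determinantal. We do not know whether there is a counterexample among the subdifferentials of prox-regular functions.

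## 5. Products of multifunctions

We begin with an example of the known failure of the product rule.

**Example 5.1.** Let $e=(1,0)$. Choose a smooth $\gamma:\mathbb R\to\mathbb R^2$, supported in $[1,2]$, such that the curve $te-\gamma(t)$ has nowhere zero velocity and makes a loop while $t\in[1,2]$. Then $e$ is a difference quotient of $\gamma$, but it lies outside the compact set $\gamma'(\mathbb R)$. With $\epsilon_j=2^{-j^2}$ for $j\ge1$, put
$$G_1(t)=\sum_{j\text{ odd}}\epsilon_j\gamma(t/\epsilon_j),\qquad G_2(t)=\sum_{j\text{ even}}\epsilon_j\gamma(t/\epsilon_j).$$
The terms have disjoint supports, so each $G_i$ is Lipschitzian and $e\in D_*G_i(0)(1)$.

Take any step sizes $h^\nu\downarrow0$. Since $\epsilon_{j+1}/\epsilon_j\to0$, along a subsequence one of the two sums satisfies $\min_j|\log(h^\nu/\epsilon_j)|\to\infty$, the minimum being over its indices. In that sum, the terms with $\epsilon_j<h^\nu$ have total size $o(h^\nu)$. The other terms add up to a smooth function whose first derivative lies in $\gamma'(\mathbb R)$ and whose second derivative is $o(1/h^\nu)$. So the difference quotients of that sum with step $h^\nu$ stay away from $e$.

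The Lipschitzian mappings $S_i(t,t'):=G_i(t)$ of $\mathbb R^2$ therefore satisfy
$$(e,e)\in D_*S_1(0)(e)\times D_*S_2(0)(e),\qquad (e,e)\notin D_*(S_1\times S_2)(0)(e,e).$$

The next theorem shows that a chart never annihilates such additional vectors. The idea is that velocities of curves, unlike chords, can be rescaled separately in each factor.

**Theorem 5.1.** *Let $M=M_1\times\dots\times M_k$ for arbitrary sets $M_i\subseteq\mathbb R^{N_i}$. Let $\pi$ be a linear chart for $M$ at $\bar m$ whose inverse $\sigma$ has Lipschitz constant $\kappa$. Then*
$$\|p\|\le\kappa\|\pi p\|\qquad\text{for all }p\in T_*M_1(\bar m_1)\times\dots\times T_*M_k(\bar m_k).$$

*Proof.* We may assume that the domain of $\sigma$ is an open ball. Choose an open neighborhood $U=U_1\times\dots\times U_k$ of $\bar m$, mapped by $\pi$ into this ball, so small that
$$M\cap U=\{m\in U:\sigma(\pi m)=m\}.$$
In particular, $M\cap U$ is closed in $U$. For $\tau\in(0,\infty)^k$, let $D_\tau=\operatorname{diag}(\tau_1I,\dots,\tau_kI)$.

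*Step 1. Velocities.* Let $\gamma=(\gamma_1,\dots,\gamma_k)$ be a curve in $M\cap U$ that is differentiable at an interior parameter $t$. For small $s$, the curve $s\mapsto(\gamma_i(t+\tau_is))_i$ also lies in $M\cap U$, and its velocity at $s=0$ is $D_\tau\gamma'(t)$. The Lipschitz bound on $\sigma$ gives
$$\|D_\tau\gamma'(t)\|\le\kappa\|\pi D_\tau\gamma'(t)\|. \tag{5}$$

*Step 2. For every $\tau$ and every $m\in M\cap U$, the mapping $\pi D_\tau$ is a chart for $M$ at $m$.* Fix $m$. The claim holds for $\tau=(1,\dots,1)$. Suppose that it holds for some $\tau$. Let $\sigma_\tau$ be the inverse, restricted to a ball on which its values lie in $U$. The image of a segment under $\sigma_\tau$ is a Lipschitzian curve. Integrating (5) along it shows that
$$D_\tau\sigma_\tau\ \text{ has Lipschitz constant }\kappa. \tag{6}$$
For any other $\tau'$ we have
$$\pi D_{\tau'}\sigma_\tau=\mathrm{id}+\pi\,(D_{\tau'}D_\tau^{-1}-I)\,D_\tau\sigma_\tau .$$
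By (6) and the contraction principle, $\pi D_{\tau'}$ is a chart at $m$ whenever $\max_i|\tau_i'/\tau_i-1|<1/(\kappa\|\pi\|)$. This bound does not depend on $\tau$, so finitely many such moves reach any point of $(0,\infty)^k$.

*Step 3. Chords.* Write $p_i=\lim\tau_i^\nu(\tilde m_i^\nu-m_i^\nu)$ as in the definition of $T_*M_i(\bar m_i)$. Put
$$p^\nu:=D_{\tau^\nu}(\tilde m^\nu-m^\nu),\qquad M^\nu:=D_{\tau^\nu}\big((M\cap U)-m^\nu\big),\qquad r:=\kappa\|\pi\|^2\|p\|+1 .$$
By Step 2 and (6), $\pi:M^\nu\to\mathbb R^n$ is a local homeomorphism whose local inverses have Lipschitz constant $\kappa$. Since every $\tau_i^\nu\to\infty$, the part of $M^\nu$ in the closed ball of radius $\kappa r$ about $0$ is compact for large $\nu$.

We now use Hadamard's lifting argument, in the local form of John (1968). Each segment $[0,z]$ with $\|z\|<r$ lifts to a path in $M^\nu$ starting at $0$. Indeed, a partial lift has length at most $\kappa\|z\|$, so it stays in the compact set above and can be continued. Lifts through a local homeomorphism are unique, and they depend continuously on $z$. Their endpoints define a continuous mapping $\sigma^\nu$ into $M^\nu$ with
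$$\pi\sigma^\nu(z)=z,\qquad\|\sigma^\nu(z)\|\le\kappa\|z\|\qquad(\|z\|<r). \tag{7}$$

It remains to show that $p^\nu$ lies on this branch. For each $i$, let $\hat m$ be $m^\nu$ with its $i$th block replaced by $\tilde m_i^\nu$. Apply $\sigma$ to the segment from $\pi m^\nu$ to $\pi\hat m$, and take the $i$th component. This gives a path $\gamma_i$ in $M_i$ from $m_i^\nu$ to $\tilde m_i^\nu$ that stays within $\kappa\|\pi\|\,\|\tilde m_i^\nu-m_i^\nu\|$ of $m_i^\nu$.

For large $\nu$, the path $\gamma:=D_{\tau^\nu}((\gamma_1,\dots,\gamma_k)-m^\nu)$ therefore joins $0$ to $p^\nu$ in $M^\nu$, and
$$\|\pi\gamma\|\le\kappa\|\pi\|^2\|p^\nu\|<r .$$
Both $\gamma$ and $\sigma^\nu\circ\pi\gamma$ are lifts of $\pi\gamma$ starting at $0$, so they coincide. Thus $p^\nu=\sigma^\nu(\pi p^\nu)$, and (7) gives $\|p^\nu\|\le\kappa\|\pi p^\nu\|$. Letting $\nu\to\infty$ completes the proof. ∎

It is essential that a chart map onto an open set. In Example 5.1, take a linear mapping whose kernel is the line spanned by the additional graph vector. It is a bi-Lipschitz embedding of $\operatorname{gph}S_1\times\operatorname{gph}S_2$ near the origin, yet it violates the conclusion of Theorem 5.1.

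**Corollary 5.1.** *Let each $M_i$ be an $n_i$-dimensional Lipschitzian graph near $\bar m_i$, and let $n=\sum_i n_i$. A linear mapping $\pi$ into $\mathbb R^n$ is a chart for $\prod_iM_i$ at $\bar m$ if and only if*
$$\ker\pi\cap\prod_iT_*M_i(\bar m_i)=\{0\}.$$

*Proof.* Necessity is Theorem 5.1. Sufficiency follows from Lemma 2.2, because the product is an $n$-dimensional Lipschitzian graph whose cone $T_*$ lies in the product of the cones. ∎

*Proof of Theorem* 1.2. Up to a permutation of coordinates, $\operatorname{gph}S=\prod_i\operatorname{gph}S_i$. Condition (b) says that $\ker\pi_B$ meets $\prod_i\operatorname{gph}D_*S_i(\bar x_i|\bar y_i)$ only at zero. So Theorem 5.1 gives (a) $\Rightarrow$ (b) for arbitrary factors, and Corollary 5.1 gives the converse under the stated hypothesis.

Each $\operatorname{gph}D_*S_i(\bar x_i|\bar y_i)$ is invariant under multiplication by $d_i\ne0$. Hence $w$ solves the system in (b) for $B$ if and only if $Dw$ solves it for $DBD^{-1}$. This proves the equivalence with (c). ∎

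## 6. Solution multifunctions and Karush-Kuhn-Tucker pairs

Our first application is a counterpart of Levy (2001, Theorem 4.1(e)) for a base mapping that is only Lipschitzian, with a parameter that shifts its argument.

**Corollary 6.1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitzian, and let $\operatorname{gph}N$ be a kernel inverting Lipschitzian manifold near $(\bar x,\bar y)$. The solution multifunction*
$$(z,p)\mapsto\{x: z\in G(x+p)+N(x)\}$$
*has a Lipschitzian localization near $(G(\bar x)+\bar y,\,0,\,\bar x)$ if and only if*
$$0\in D_*G(\bar x)(w)+D_*N(\bar x|\bar y)(w)\quad\text{only for }w=0 .$$

*Proof.* The localization exists exactly when $\pi(u,\xi,x,y)=(\xi+y,\,u-x)$ is a chart for $\operatorname{gph}G\times\operatorname{gph}N$. Apply Corollary 5.1, noting that $D_*G(\bar x)(0)=\{0\}$. ∎

Without the shift $p$, the condition is not necessary, as $G(x)=|x|$ and $N(x)=x-|x|$ show. The corollary thus identifies the stability property that the sum of the strict derivatives measures.

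Finally, consider the problem of minimizing
$$g_0(x)-\langle v,x\rangle+\theta(g(x)+u),$$
where $g_0:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitzian derivatives. With $L(x,y)=g_0(x)+\langle y,g(x)\rangle$, the KKT-pair multifunction is
$$(v,u)\mapsto\{(x,y): v=\nabla_xL(x,y),\ \ y\in\partial\theta(g(x)+u)\}. \tag{8}$$

**Corollary 6.2.** *Let $(\bar x,\bar y)$ be a KKT pair for $(v,u)=(0,0)$. Let $\theta$ be subdifferentially continuous and prox-regular at $g(\bar x)$ for $\bar y$. Put $H:=\nabla_xL(\cdot,\bar y)$ and $C:=\nabla g(\bar x)$. Then* (8) *has a Lipschitzian localization near $(0,0,\bar x,\bar y)$ if and only if $(w,\eta)=(0,0)$ is the only solution of*
$$-C^T\eta\in D_*H(\bar x)(w),\qquad \eta\in D_*(\partial\theta)(g(\bar x)|\bar y)(Cw).$$

*Proof.* Both $\operatorname{gph}H$ and $\operatorname{gph}\partial\theta$ are Lipschitzian graphs near the reference points, the latter by Levy (2001, Corollary 3.1). The localization exists exactly when
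$$\tilde\pi(x,\xi,s,y):=\big(\xi+\nabla g(x)^T(y-\bar y),\ s-g(x)\big)$$
is a chart for their product. Let $\pi(x,\xi,s,y):=(\xi+C^Ty,\ s-Cx)$. Up to a constant, $\tilde\pi-\pi$ equals
$$\big((\nabla g(x)-C)^T(y-\bar y),\ \ Cx-g(x)\big),$$
whose Lipschitz constant tends to zero on shrinking neighborhoods of $(\bar x,\bar y)$. By Lemma 2.1, $\tilde\pi$ is a chart if and only if $\pi$ is. Corollary 5.1 applied to $\pi$ gives the stated system. ∎

For $\mathcal C^2$ data, Corollary 6.2 follows from Lemma 2.2 alone. For nonlinear programs with $\mathcal C^{1,1}$ data, where $\theta$ is the indicator function of a polyhedral constraint cone, such a criterion goes back to Kummer (1991). The present result imposes no condition relating the nonsmoothness of $H$ to that of $\partial\theta$.
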